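\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Analysis for Agent Participation\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who joins a federated learning system gains data but accepts a model fitted to other agents' distributions. Yi, Niu and Wei model this trade-off as a game. Their main theorem states that simultaneous myopic play enters a neighborhood of a Nash equilibrium in finite time and stays there. In this paper, we give a short, self-contained proof. Its key step is that an update can produce a participant set with a gap only by increasing the number of participants. Once the gaps are gone, the set grows until it either stops at an equilibrium or loses a member, and a loss forces a two-cycle around an equilibrium or, when equilibria have one member, an empty system. The proof avoids the original case analyses on the size and position of the participant set. It also removes the assumption that the equilibrium size is unique and odd.
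\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Federated learning (FL) lets agents train a common model while their data stay with them \citep{mcmahan}. Participation is often voluntary, and an agent whose data differ greatly from the rest may do better alone. Since each arrival or departure changes the model offered to everyone else, it is not obvious that participation ever settles.

Several works study this issue through games. \citet{donahue} analyze the stability of coalitions in federated mean estimation and linear regression. \citet{hu} treat participation as a network effects game and prove convergence of its dynamics under a monotonicity condition. \citet{maleki} let agents adjust how much data they contribute, and couple these adjustments with federated averaging.

The work closest to ours is that of \citet{yi}, whose agents have evenly spaced data means and simultaneously best-respond to the previous stage. Their main result (Theorem~4 there) is that play converges in finite time to a neighborhood of a Nash equilibrium, assuming that the equilibrium size $k^*$ is unique and odd. Theirs is the only proof of which we are aware. It first characterizes the equilibria. It then describes one update of a set of consecutive agents in three cases (their Lemma~4) and follows the later updates in five cases (their Lemma~5). Finally, it shows that a consecutive set is reached, by splitting at size $(k^*+1)/2$ and counting participants in four cases according to their position in the population.

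In this paper, we ask two questions without reference to $k^*$: a) what must hold if an update produces a gap, and b) what must hold if an agent leaves a consecutive set that an update has produced? Each is answered by one chain of inequalities, and the two answers prove the theorem. Our contributions are the following.
\begin{itemize}
\item \textbf{Gaps Force Growth}: an update that produces a gap increases the number of participants (Lemma~\ref{lem:gap}). The gap itself supplies the needed inequality and shows that the agents being counted exist. This replaces the split by size and the four positional cases.
\item \textbf{Short Convergence Proof}: every update lands in a window of fixed width, so a departure from a consecutive set can occur at only one size (Theorem~\ref{thm:main}). This replaces the three-case and five-case lemmas.
\item \textbf{All Parameter Values}: the proof needs neither uniqueness nor oddness of $k^*$. It also covers a range with $k^*=m$ in which one step of the original argument fails (Remark~\ref{rem:step}).
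\end{itemize}

The whole convergence proof consists of Lemmas~\ref{lem:rule} and~\ref{lem:gap} and the proof of Theorem~\ref{thm:main}. For completeness, we also rederive the equilibrium and welfare theorems of \citet{yi}, on which that proof does not depend.

The model and the thresholds in Lemma~\ref{lem:rule} are due to \citet{yi}. So are the plan of first reaching a consecutive set by tracking its size, and the description of the final two-cycle. Moving a window to the mean of the points it contains is the flat-kernel mean shift iteration \citep{cheng,huang}, and period two is familiar from symmetric threshold networks \citep{goles}. We use no result from these papers without proof.

\section{Stage Game}

\subsection{Problem Formulation}\label{sec:model}

The agents are indexed by $[m]=\{1,\dots,m\}$. Agent $i$ holds $n>0$ samples from a distribution with mean $\mu_i=\mu_1+(i-1)\Delta$, where $\Delta\ge0$. Each agent opts in ($s_i=1$) or out ($s_i=0$), and we identify a profile $s$ with its \emph{participant set} $\Omega=\{i:s_i=1\}$. For a constant $a>0$, the cost of agent $i$ is
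\[
c_i(\Omega)=
\begin{cases}
\displaystyle \frac{a}{|\Omega|\,n}+\Bigl|\mu_i-\frac1{|\Omega|}\sum_{j\in\Omega}\mu_j\Bigr|, & i\in\Omega,\\[2ex]
a/n, & i\notin\Omega.
\end{cases}
\]
Let $F(\Omega)$ be the participant set obtained when all agents who would strictly lower their cost by a unilateral switch do so at once.

Two cases are immediate. A lone participant pays $a/n$, so $F(\emptyset)=\emptyset$. If $\Delta=0$ and $\Omega\neq\emptyset$, then nobody leaves and every outsider joins, so $F(\Omega)=[m]$.

For $\Delta>0$, put $r=a/(n\Delta)$. To a nonempty set $\Omega$ we attach its \emph{size}, \emph{center}, \emph{exit radius} and \emph{window}:
\[
k=|\Omega|,\qquad z=\frac1k\sum_{j\in\Omega}j,\qquad \rho=r-\frac rk,\qquad B(\Omega)=\{i\in[m]:|i-z|<r\}.
\]

\subsection{Nash Equilibrium}

\begin{definition}
A set $\Omega$ is a (pure Nash) \emph{equilibrium} if no agent gains strictly by a unilateral switch, that is, if $F(\Omega)=\Omega$. The empty equilibrium is of \emph{type 1}, and every other equilibrium is of \emph{type 2}.
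\end{definition}

\begin{definition}
A \emph{gap} of a set is an agent outside it who lies between two of its members. A set without gaps is \emph{consecutive}, and \emph{$k$-consecutive} if its size is $k$. In particular, the empty set and all windows are consecutive.
\end{definition}

We first compute $F$.

\begin{lemma}\label{lem:rule}
Let $\Delta>0$ and $\Omega\ne\emptyset$. Then
\begin{equation}\label{eq:rule}
F(\Omega)=B(\Omega)\setminus\{i\in\Omega:|i-z|>\rho\}.
\end{equation}
If $\Omega$ is consecutive, then
\begin{equation}\label{eq:moves}
\begin{aligned}
\text{someone leaves}&\iff k\ge2\ \text{ and }\ k>2r,\\
\text{someone joins}&\iff k<m\ \text{ and }\ k+1<2r.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Measure costs in units of $\Delta$, so that opting out costs $r$. A member pays $r/k+|i-z|$, and so leaves exactly when $|i-z|>\rho$. An outsider would pay $(r+k|i-z|)/(k+1)$, and so joins exactly when $|i-z|<r$. As $\rho<r$, this gives \eqref{eq:rule}.

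In a consecutive set, the farthest member is at distance $(k-1)/2$ from $z$, and the nearest outsider, if there is one, is at distance $(k+1)/2$. Comparing these with $\rho=(k-1)r/k$ and with $r$ gives \eqref{eq:moves}.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:gap}
If $F(\Omega)$ has a gap, then $|F(\Omega)|>|\Omega|$.
\end{lemma}

\begin{proof}
Since $\emptyset$ and $[m]$ have no gaps, we have $\Omega\ne\emptyset$ and $\Delta>0$. Let $x$ be a gap of $F(\Omega)$. Reversing the order of the agents if necessary, assume $x\ge z$, and take $y\in F(\Omega)$ with $y>x$. By \eqref{eq:rule},
\[
r-\frac rk=\rho<x-z\le y-z-1<r-1.
\]
Hence $r/k>1$, and so $\rho=(k-1)r/k\ge k-1$. The $k$ integers $\lfloor z\rfloor,\dots,\lfloor z\rfloor+k-1$ are within distance $k-1\le\rho$ of $z$ (when $k=1$, the center $z$ is an integer). They therefore lie in $[1,x)$ and, by \eqref{eq:rule}, belong to $F(\Omega)$. Together with $y$ they make $k+1$ members.
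\end{proof}

As a by-product we obtain Theorem~1 of \citet{yi}, which confirms that our type 2 equilibria are the same as theirs.

\begin{theorem}\label{thm:ne}
Read $r=\infty$ when $\Delta=0$. The type 2 equilibria are exactly the $k^*$-consecutive sets with
\[
k^*=\begin{cases}
m, & 2r>m,\\
\lceil 2r-1\rceil\ \text{or}\ \lfloor 2r\rfloor, & 2\le 2r\le m,\\
1, & 2r<2.
\end{cases}
\]
\end{theorem}

\begin{proof}
The case $\Delta=0$ was settled in Section~\ref{sec:model}. For $\Delta>0$, a fixed point of $F$ is consecutive by Lemma~\ref{lem:gap}. By \eqref{eq:moves}, a nonempty $k$-consecutive set is fixed exactly when $\min\{m,2r-1\}\le k\le\max\{1,2r\}$. The solutions $k\in[m]$ are the listed values.
\end{proof}

\subsection{Social Welfare Maximization}

The \emph{social welfare} is $W(\Omega)=-\sum_i c_i(\Omega)$. The following is Theorem~2 of \citet{yi}, with one correction: when $k^*=1$, the empty set is also optimal. The proof uses the standard pairing argument for sums of absolute deviations.

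\begin{theorem}\label{thm:welfare}
Suppose that $k^*$ is unique and odd. The maximizers of $W$ are exactly the type 2 equilibria, together with $\emptyset$ if $k^*=1$.
\end{theorem}

\begin{proof}
The empty set has the same welfare as a singleton, so it suffices to consider $\Omega=\{i_1<\dots<i_k\}$ with $k\ge1$. If $\Delta=0$, then $W(\Omega)=(k-1-m)a/n$ is largest only at $k=m$. Otherwise, pairing $i_j$ with $i_{k+1-j}$ gives
\[
\sum_{j=1}^k|i_j-z|\ \ge\sum_{j\le k/2}(i_{k+1-j}-i_j)\ \ge\sum_{j\le k/2}(k+1-2j)=\lfloor k^2/4\rfloor .
\]
Both inequalities are equalities for a consecutive set, while a gap makes the second strict at $j=1$. Thus
\[
\frac{W(\Omega)-W(\emptyset)}{\Delta}=(k-1)r-\sum_{j=1}^k|i_j-z|\ \le\ g(k):=(k-1)r-\lfloor k^2/4\rfloor,
\]
with equality exactly for consecutive sets. Now $g(k+1)-g(k)=r-\lceil k/2\rceil$. By Theorem~\ref{thm:ne} and uniqueness, $2r\ge k^*$ if $k^*>1$, and $2r<k^*+1$ if $k^*<m$. As $k^*$ is odd, the difference is positive for $1\le k<k^*$ and negative for $k^*\le k<m$.
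\end{proof}

\section{Repeated Game}

\subsection{Problem Formulation}

The stage game is now played at times $t=0,1,2,\dots$, with participant sets $\Omega^t$ and an arbitrary initial set $\Omega^0$. We measure closeness to equilibrium as in Definition~4 of \citet{yi}.

\begin{definition}
The \emph{neighborhood} $\mathcal N(\Omega^*)$ of a type 2 equilibrium $\Omega^*$ consists of the consecutive sets that differ from $\Omega^*$ in at most one agent.
\end{definition}

As in that paper, the neighborhood of a one-agent equilibrium contains the empty set.

\subsection{Myopic Strategy}

Under the \emph{myopic strategy} (Algorithm~1 of \citet{yi}), the server announces the number of participants in the last stage and the average of their means. From these, each agent computes what the opposite action would have cost, and switches if that cost is strictly lower. All agents act simultaneously, so
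\[
\Omega^{t+1}=F(\Omega^t).
\]
We now prove Theorem~4 of \citet{yi}, with no assumption on $k^*$.

\begin{theorem}\label{thm:main}
Let all agents follow the myopic strategy. If $\Omega^0=\emptyset$, then $\Omega^t=\emptyset$ for all $t$. Otherwise, there are a type 2 equilibrium $\Omega^*$ and a finite time $T$ such that $\Omega^t\in\mathcal N(\Omega^*)$ for all $t\ge T$.
\end{theorem}

\begin{proof}
Section~\ref{sec:model} covers the cases $\Omega^0=\emptyset$ and $\Delta=0$, so we exclude them. Suppose that play passes from a nonempty set $\Omega$ to $\emptyset$, where it then remains. A lone participant never leaves, so $k\ge2$. The agent nearest to $z$ is not in $F(\Omega)$, so $r/2\le\rho<1/2$ by \eqref{eq:rule}. Then $\{1\}$ is an equilibrium by \eqref{eq:moves}, and its neighborhood contains $\emptyset$. We may therefore assume that every $\Omega^t$ is nonempty.

The size cannot increase at every stage, so by Lemma~\ref{lem:gap} some $\Omega^t$ with $t\ge1$ is consecutive. From then on, as long as nobody leaves, \eqref{eq:rule} replaces each set by its window, which is a consecutive superset. If nobody ever leaves, play becomes constant at a type 2 equilibrium, and we are done.

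Otherwise, at some positive time, play reaches a consecutive set $\Omega=\{p,\dots,q\}$ from which someone leaves. Its size satisfies $k>2r$ by \eqref{eq:moves}. It also lies in the window of its predecessor, so $q-p<2r$. Thus
\begin{equation}\label{eq:pin}
k-1<2r<k.
\end{equation}
Members are within $(k-1)/2$ of $z$ and outsiders are at least $(k+1)/2$ away, so \eqref{eq:pin} gives $B(\Omega)=\Omega$. Since someone leaves, the two farthest members $p$ and $q$ both leave. The others stay, because they are within $(k-3)/2$ of $z$ and $\rho=r-r/k>(k-1)/2-1/2$. Hence
\[
F(\Omega)=\Omega\setminus\{p,q\}.
\]
This set has the same center as $\Omega$, and so the same window. Nobody leaves it, since $k-2<2r$. Its successor is therefore $B(\Omega)=\Omega$, and play alternates between the two sets forever. Both are consecutive and differ in one agent from $\Omega^*=\Omega\setminus\{q\}$. Finally, $\Omega^*$ is $(k-1)$-consecutive and nonempty, so it is a type 2 equilibrium by \eqref{eq:moves} and \eqref{eq:pin}.
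\end{proof}

\begin{remark}\label{rem:step}
The original proof asserts that $F(\Omega)$ is consecutive whenever $|\Omega|\ge(k^*+1)/2$. That step uses $2r<k^*+1$, which can fail when $k^*=m$. Take $m=9$ and $r=5.45$, so that $k^*=9$ is unique and odd. The set $\Omega=\{1,2,3,4,8\}$ has $k=5$, $z=3.6$ and $\rho=4.36$, and $F(\Omega)=\{1,\dots,7,9\}$ has a gap. Lemma~\ref{lem:gap} applies in this range without change.
\end{remark}

\paragraph{Need for a neighborhood}
Exact convergence can fail. For $m=4$ and $r=7/4$, we have $k^*=3$, and the sets $\{1,2,3,4\}$ and $\{2,3\}$ follow each other forever. The proof shows that every trajectory which does not become constant ends in a cycle of this form.

\paragraph{Convergence time}
The proof also gives $T\le 2k^*+1$, where $k^*=|\Omega^*|$. For $t\ge1$, the set $\Omega^t$ lies in a window, so it has at most $\min\{m,\lceil2r\rceil\}\le k^*+1$ members. If play never empties, Lemma~\ref{lem:gap} therefore yields a consecutive set at a time between $1$ and $k^*+1$. At most $k^*$ further stages of growth lead to the equilibrium or the cycle. If play does empty, then $r<1$, so $\Omega^1$ is empty or an adjacent pair, and $\Omega^2=\emptyset$.

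\section{Conclusion}

We have given a short proof that myopic FL participation settles near a Nash equilibrium, for every value of the parameters. Gaps force the participant set to grow, and the fixed width of the window determines what happens when an agent leaves a consecutive set. Both steps use the even spacing of the means. It would be interesting to know which other spacings lead to the same conclusion.

\end{document}
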